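# Gradient Penalties Do Not Constrain Wide ReLU Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient penalty used to train the critics of Wasserstein GANs and MMD GANs. Bińkowski et al. (2018) proved that backpropagation gives unbiased gradients for losses that depend on the values of a ReLU network. The penalty depends on the network's slope, and its gradients are biased at every batch size. We determine the effect of this bias on wide critics of any depth: the value terms of the loss act through the neural tangent kernel, but the penalty does not act through that kernel's derivative. As a result, for a finite training set and every penalty weight, the mean squared slope of a wide WGAN-GP critic reaches levels at least proportional to the training time. The objective being maximized thus takes arbitrarily negative values. The slope is also unbounded with infinite data when the generator is singular. Finally, for a zero-centered penalty on the sphere, we identify the limiting critic. Its leading term is the density ratio, so it measures a $\chi^2$ divergence in place of the intended transport distance.

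## 1 Introduction

A generative adversarial network (GAN) learns from a critic that compares generated samples with data. Critics based on density ratios give little guidance when the two distributions are close but mutually singular. Arjovsky et al. (2017) therefore proposed Lipschitz critics, which measure the Wasserstein distance. Gulrajani et al. (2017) replaced the Lipschitz constraint by a penalty on the critic's input gradient, giving the WGAN-GP. Such penalties became a standard part of adversarial training (Roth et al., 2017; Bellemare et al., 2017; Mescheder et al., 2018).

Stochastic optimization of these models relies on unbiased gradients. Bińkowski et al. (2018) established this property for Wasserstein and maximum mean discrepancy (MMD) losses, at almost every parameter of a deep ReLU network. They traced the remaining bias, in the generator's gradient, to the suboptimality of the learned critic. On this account, training the critic further should reduce the bias.

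Their theorem covers losses that depend on the *values* of the network. Their critics, however, are also trained with a gradient penalty, and the slope of a ReLU network jumps when a unit switches on or off. Gulrajani et al. noted this discontinuity in an appendix, and reported that it did not seem to cause trouble with ReLU or leaky ReLU units. Analyses of what the penalty computes, such as that of Milne & Nachman (2022), study the maximizer of the penalized objective. It remains to ask whether backpropagation maximizes that objective.

We show that for wide critics it does not. In Section 3 we derive the infinite-width dynamics of stochastic gradient training for losses that involve input gradients, including those of WGAN-GP and MMD GANs (Theorem 1). The bias survives in this limit, and it removes the most singular term of the kernel through which the penalty should act.

Section 4 gives two consequences. First, the WGAN-GP critic diverges on pairs of distributions of exactly the kind it was designed for (Theorem 2). No choice of depth, penalty weight or batch size prevents this, and neither do small steps. Second, in a setting where the critic does converge, it solves the intended variational problem with a second-order operator applied to the difference of the densities (Theorem 3). This cancels the two derivatives of smoothing that the penalty was meant to supply.

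## 2 Losses and critics

### 2.1 Gradient penalties

Let $\mathbb P$ be the data distribution and $\mathbb Q$ the distribution of a fixed generator, both compactly supported in $\mathbb R^d$. Let $\sigma$ be the law of $\hat X=X+s(Y-X)$, where $X\sim\mathbb P$, $Y\sim\mathbb Q$ and $s\sim\mathrm{Uniform}(0,1)$ are independent. The WGAN-GP critic is trained to maximize

$$J(f)=\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f-\lambda\,\mathbb E_\sigma\Phi(\nabla f),\qquad\lambda>0.\tag{1}$$

We allow the two-sided penalty $\Phi(u)=(\|u\|-1)^2$, with the convention $\nabla\Phi(0)=0$, the one-sided penalty $(\|u\|-1)_+^2$, and the zero-centered penalty $\frac12\|u\|^2$. Each satisfies $\|\nabla\Phi(u)\|\le2(1+\|u\|)$ and $\Phi(u)\ge\frac12\|u\|^2-1$.

Write $G(f)=\mathbb E_\sigma\|\nabla f\|^2$, and let $D$ be the diameter of the union of the two supports. Integrating along the segment from $X$ to $Y$ gives

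$$J(f)\le D\sqrt{G(f)}-\tfrac\lambda2G(f)+\lambda.\tag{2}$$

Thus any procedure that does not decrease $J$ keeps $G$ bounded in terms of $D$, $\lambda$ and the initial value of $J$, whatever the size of the critic.

In an MMD GAN the network outputs a feature vector, and the penalty is applied to the empirical witness function. The minibatch loss is again a function of finitely many values and input gradients of the network.

### 2.2 Networks and kernels

Let $\phi(z)=\alpha_+z$ for $z>0$ and $\phi(z)=\alpha_-z$ for $z\le0$, where $\alpha_+>\alpha_-\ge0$ and $\alpha_+^2+\alpha_-^2=2$. Up to scale, this covers ReLU and leaky ReLU. We use $L\ge1$ hidden layers of widths $m_1,\dots,m_L$, in the scaling of Jacot et al. (2018):

$$h^0=x,\qquad z^{\ell}=W^{\ell}h^{\ell-1}+b^{\ell},\qquad h^\ell=m_\ell^{-1/2}\phi(z^\ell),\qquad f_\theta=z^{L+1}\in\mathbb R^k.\tag{3}$$

All weights and biases are initially independent standard normals, and all are trained.

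For networks, $\nabla$ and $\partial_\theta$ denote the derivatives in $x$ and $\theta$ returned by backpropagation. The *gates* $\phi'(z^\ell_j)$ are treated as constants, with $\phi'(0)=\alpha_-$. These are the true derivatives wherever no preactivation vanishes. The increment of $f_\theta(x)$ along any segment in $x$ or $\theta$ is the integral of the corresponding derivative, since a Lipschitz function of one variable has zero derivative almost everywhere on its zero set.

Set $\Sigma_0(x,y)=\Theta_0(x,y)=x^{\mathsf T}y+1$. For a centered Gaussian process $\zeta$ with covariance $\Sigma_{\ell-1}$, define

$$\Sigma_\ell(x,y)=\mathbb E\,\phi(\zeta(x))\phi(\zeta(y))+1,\quad\dot\Sigma_\ell(x,y)=\mathbb E\,\phi'(\zeta(x))\phi'(\zeta(y)),\quad\Theta_\ell=\Sigma_\ell+\dot\Sigma_\ell\Theta_{\ell-1}.\tag{4}$$

Then $\Sigma=\Sigma_L$ is the limiting covariance at initialization, and $\Theta=\Theta_L$ is the neural tangent kernel.

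These kernels have closed forms (Cho & Saul, 2009). Put $\kappa=(\alpha_+-\alpha_-)^2/(2\pi)$ and $s_\ell(x)^2=\Sigma_\ell(x,x)=\|x\|^2+\ell+1$. Define $\vartheta_\ell\in[0,\pi]$ by $\Sigma_\ell(x,y)=s_\ell(x)s_\ell(y)\cos\vartheta_\ell$. Then

$$\dot\Sigma_{\ell+1}=1-\kappa\vartheta_\ell,\qquad\Sigma_{\ell+1}=\Sigma_\ell+1+\kappa\,s_\ell(x)s_\ell(y)(\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell).\tag{5}$$

### 2.3 Other related work

It is well known that differentiating a discontinuous integrand sample by sample misses a boundary term; see Lee et al. (2018) for this effect in variational inference. Our concern is its cumulative effect on training.

Franceschi et al. (2022) study infinitely wide GAN critics trained on losses that depend on values. For smooth activations, losses involving derivatives act through derivatives of the tangent kernel (Wang et al., 2022). Cocola & Hand (2020) study two-layer ReLU networks that fit values and derivatives at a fixed finite set of points. Stanczuk et al. (2021) give empirical and statistical reasons why trained critics estimate the Wasserstein distance poorly. The mechanism found here is a different one.

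The proof of Theorem 1(a) adapts standard Gaussian conditioning arguments (Arora et al., 2019; Yang, 2020). The induction on depth in Theorem 1(b) follows Jacot et al. (2018), with an added analysis of the gates that switch. Appendix B reads off eigenvalue decay from the singularity of a kernel, as do Bietti & Bach (2021).

## 3 Gradient bias

The bias is visible with one unit. Let $f(x)=a\max(x-b,0)$ with $0<b<1$, and let $\hat X$ be uniform on $[0,1]$. The expected penalty is $b\,\Phi(0)+(1-b)\Phi(a)$, whose derivative in $b$ is $\Phi(0)-\Phi(a)$. The derivative for each sample is almost surely zero. In general, the value terms of the loss move the kinks of the critic, and the backpropagated penalty does not register what this movement costs.

To follow this effect through training, write $f_t=f_{\theta_t}$. A stochastic gradient step on a loss involving values and input gradients at a finite set $V_t\subset\mathbb R^d$ has the form

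$$\theta_{t+1}=\theta_t+\sum_{y\in V_t}\partial_\theta\big[\langle c_{t,y},f_\theta(y)\rangle+\langle v_{t,y},\nabla f_\theta(y)\rangle\big]\Big|_{\theta=\theta_t},\tag{6}$$

with coefficients $c_{t,y}\in\mathbb R^k$ and $v_{t,y}\in\mathbb R^{k\times d}$. For (1), with step size $\eta_t$ and batch size $n$, we have $c=\eta_t/n$ at each $X_i$, $c=-\eta_t/n$ at each $Y_i$, and $v=-(\lambda\eta_t/n)\nabla\Phi(\nabla f_t(\hat X_i))^{\mathsf T}$ at each $\hat X_i$. Write $V_{<t}=\bigcup_{s<t}V_s$.

Define an $\mathbb R^d$-valued kernel $B=B_L$ by

$$B_0(x,y)=x,\qquad B_\ell=\nabla_y\Sigma_\ell+\dot\Sigma_\ell B_{\ell-1},\tag{7}$$

and put

$$F_t(x)=f_0(x)+\sum_{s<t}\sum_{y\in V_s}\big[\Theta(x,y)c_{s,y}+v_{s,y}B(x,y)\big].\tag{8}$$

**Theorem 1.** *Fix $T$, the sets $V_0,\dots,V_{T-1}$, and a bound on the coefficients. The following differences tend to zero in probability, uniformly over $t\le T$ and over all coefficients within the bound. In particular, the coefficients may depend on the network.*

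*(a) If $m_1=\dots=m_L\to\infty$, then $f_t(x)-F_t(x)\to0$ for every $x$.*

*(b) Suppose that $v_{t,y}=0$ whenever $y\in V_{<t}$. Let $m_1\to\infty$, then $m_2\to\infty$, and so on. Then $f_t(x)-F_t(x)\to0$ for every $x$, and $\nabla f_t(x)-\nabla F_t(x)\to0$ for every $x\notin V_{<t}$. Moreover, the values and gradients of $f_0$ at finitely many points converge in law to those of $k$ independent centered Gaussian processes with covariance $\Sigma$.*

The proof is in Appendix C. The condition in (b) holds almost surely when the penalty is evaluated at fresh samples from an atomless distribution. If the minibatch loss is $C^1$ in the values and gradients, induction on $t$ and the continuous mapping theorem then show that training converges in law to the closed recursion (8). In this recursion $f_0$ is Gaussian and the coefficients are computed from $F_t$ itself. We call it the *infinite-width critic*.

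An unbiased gradient would have $\nabla_y\Theta$ in place of $B$. Differentiating (4) shows that (7) omits the term $\Theta_{\ell-1}\nabla_y\dot\Sigma_\ell$ at every layer. This is the most singular term. The kernel $\Theta$ has a conical peak at $x=y$, so $\nabla_y\Theta$ jumps there, whereas $B$ is locally Lipschitz (Lemma 3).

In directions $e\perp y$, the kernel $B$ has a simple form. The derivative of $s_\ell(y)$ in such a direction vanishes, so (5) gives $e^{\mathsf T}\nabla_y\Sigma_\ell=\dot\Sigma_\ell\,e^{\mathsf T}\nabla_y\Sigma_{\ell-1}$. Induction in (7) yields

$$e^{\mathsf T}B(x,y)=(L+1)\,e^{\mathsf T}\nabla_y\Sigma(x,y)\qquad\text{for }e\perp y.\tag{9}$$

In these directions the two parts of the loss are optimized with different kernels: the value terms with $\Theta$, and the penalty with $(L+1)\Sigma$.

## 4 The trained critic

### 4.1 Divergence of WGAN-GP

Consider a scalar critic (3) with all hidden widths equal to $m$. Train it by stochastic gradient ascent on (1), with independent minibatches of any size and step sizes $\eta_t\in(0,1]$. Let $\tau_T=\sum_{t<T}\eta_t$ be the training time.

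**Theorem 2.** *(a) Suppose that $\mathbb P$ has an atom $x_0$, that the support of $\mathbb Q$ contains a segment whose line misses $x_0$, and that $\mathbb E\|X-Y\|^{-1}<\infty$. Then, for all $T\ge1$ and $M\ge1$,*

$$\limsup_{m\to\infty}\ \Pr\Big(\max_{t\le T}G(f_t)\le M\Big)\le\frac{CM}{\tau_T}.\tag{10}$$

*(b) Suppose instead that $\mathbb P$ has a bounded density, which is bounded away from zero on some open set, and that the singular part of $\mathbb Q$ gives mass to that set. Then the left side of (10) is at most $C_M/\tau_T$.*

*The constants depend only on $\mathbb P,\mathbb Q,\lambda,L,\phi$, and in (b) on $M$.*

The proof is in Appendix A. Part (a) covers the usual situation. Let $\mathbb P$ be the empirical distribution of a training set that does not lie on a line. Let $\mathbb Q$ come from any nonconstant ReLU generator with uniform noise on a cube, of any latent dimension, whose image contains no training point. All three hypotheses then hold. Part (b) shows that the failure persists with infinite data.

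Taking $M=\varepsilon\tau_T$ in (10), the mean squared slope exceeds $\varepsilon\tau_T$ by time $T$ with limiting probability at least $1-C\varepsilon$. By (2), for large $\tau_T$ the objective then falls below $-\lambda\varepsilon\tau_T/4$. The constants do not depend on the batch size or the step sizes, so reducing the sampling noise does not help.

The mechanism is as follows. Each visit to $x_0$ adds a multiple of $\Theta(\cdot,x_0)$ to the critic, and so sharpens a conical peak at $x_0$. The penalty can respond only through $B$, integrated against an atomless measure. This response cannot cancel the peak unless the slope near $x_0$ is already very large.

### 4.2 The quantity that the critic estimates

We now take data on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$, and use the zero-centered penalty at the real samples:

$$J(f)=\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f-\tfrac\lambda2\,\mathbb E_{\mathbb P}\|\nabla_{\mathbb S}f\|^2.$$

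Here $\nabla_{\mathbb S}$ is the tangential gradient, which is the ordinary gradient of a critic that normalizes its input. Let $\mathbb P$ have a smooth positive density $p$, and let $\mathbb Q$ have a density $q$ in the Sobolev space $H^1$. Write $\mathcal L=-\operatorname{div}(p\nabla_{\mathbb S}\,\cdot)$, and normalize solutions of $\mathcal Lf=g$ by $\mathbb E_{\mathbb P}f=0$.

The maximizer of $J$ is $f^*=\lambda^{-1}\mathcal L^{-1}(p-q)$. This is the potential of linearized optimal transport and, up to scale, the critic of the Sobolev GAN (Mroueh et al., 2018).

**Theorem 3.** *Suppose that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The infinite-width critic converges in mean square, in $H^1$ modulo constants, to*

$$f_\infty=\lambda^{-1}\mathcal L^{-1}\mathsf T(p-q),\qquad\mathsf T=\tfrac1{L+1}\Sigma^{-1}\Theta,$$

*where the kernels act as integral operators on the sphere. There is a constant $c_L>0$, with $c_1=1/d$, such that $\mathsf T+c_L\Delta$ is bounded on $L^2$. Moreover,*

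$$\lambda f_\infty=c_L\Big(1-\frac qp\Big)+\mathsf C(p-q),\tag{11}$$

*where $\mathsf C$ is a bounded operator from mean-zero functions in $L^2$ to $H^1$. In particular, if $q\to p$ weakly in $L^2$ along a sequence, then*

$$\mathbb E_{\mathbb P}f_\infty-\mathbb E_{\mathbb Q}f_\infty=\frac{c_L}\lambda\,\chi^2(\mathbb Q\,\|\,\mathbb P)+o(1).$$

The proof, with a formula for $c_L$, is in Appendix B. Along such a sequence, both the Wasserstein distance and the intended estimate $\mathbb E_{\mathbb P}f^*-\mathbb E_{\mathbb Q}f^*$ tend to zero. The trained estimate need not: for $q_j\propto p\,(1+\frac12\sin jx_1)$, it tends to $c_L/(8\lambda)$. Continuity under weak convergence, the original reason for constraining the critic, is therefore lost.

These results concern fully connected critics in the scaling (3), trained by plain stochastic gradient steps, with the width sent to infinity before the time. They do not describe $t\to\infty$ at fixed width, or adaptive optimizers. Theorem 1 applies to MMD GANs, but the proof of Theorem 2 uses the linearity of the Wasserstein loss. With a bounded kernel on the features, the coefficients $c_{t,y}$ may decay during training, and we leave open whether this prevents divergence.

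## A Proof of divergence

We prove Theorem 2 using Theorem 1(a) and Lemma 3, which are established afterwards. The idea is to find a linear measurement of the critic that the value terms increase and that the penalty barely affects.

### A.1 A criterion for divergence

Let $\Lambda$ be a compactly supported finite signed measure. Write

$$\Lambda f=\int f\,\mathrm d\Lambda,\qquad\Theta^\Lambda(y)=\Lambda\Theta(\cdot,y),\qquad B^\Lambda(y)=\Lambda B(\cdot,y).$$

**Lemma 1.** *Let $M\ge1$. Suppose that, for some $A,K,\gamma>0$:*

1. *$|\Lambda f|\le A\sqrt{G(f)}$ for every network $f$;*
2. *$\int\Theta^\Lambda\,\mathrm d(\mathbb P-\mathbb Q)\ge\gamma$;*
3. *$\|B^\Lambda\|_{L^2(\sigma)}\le\gamma/(8\lambda\sqrt M)$;*
4. *$|\Theta^\Lambda|\le K$ and $\|B^\Lambda\|\le K$ on the convex hull of the supports.*

*If $\tau_T\ge12A\sqrt M/\gamma$, then the left side of (10) is at most $16K^2(2+4\lambda)^2M/(\gamma^2\tau_T)$.*

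*Proof.* Let $\nu$ be the first time at which $G(f_t)>M$. Form $F_t$ in (8) from the actual coefficients of the finite network, so that

$$\Lambda F_{t+1}-\Lambda F_t=\frac{\eta_t}n\sum_{i=1}^n\Big[\Theta^\Lambda(X_i)-\Theta^\Lambda(Y_i)-\lambda\nabla\Phi(\nabla f_t(\hat X_i))^{\mathsf T}B^\Lambda(\hat X_i)\Big].$$

On $\{t<\nu\}$ we have $\|\nabla\Phi(\nabla f_t)\|_{L^2(\sigma)}\le4\sqrt M$. By conditions 2–4 and Cauchy–Schwarz, the increment then has conditional mean at least $\eta_t\gamma/2$, and conditional second moment at most $\eta_t^2K^2(2+4\lambda)^2M$.

Let $S_T$ be the sum of the centered increments over $t<\min(T,\nu)$. This is a martingale sum, and $\eta_t\le1$, so

$$\mathbb ES_T^2\le K^2(2+4\lambda)^2M\tau_T,\qquad\Lambda(F_T-f_0)\ge\gamma\tau_T/2+S_T\quad\text{on }\{\nu>T\}.$$

The coefficients are tight on $\{\nu>T\}$, since Markov's inequality gives $\Pr(t<\nu,\ \|\nabla f_t(\hat X_i)\|>R)\le M/R^2$. The sample points are independent of the initialization. Conditioning on them, Theorem 1(a) and the uniform bound (13) give $\Lambda(f_T-F_T)\to0$ in probability on $\{\nu>T\}$, by bounded convergence.

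On the same event, condition 1 gives $\Lambda(f_T-f_0)\le2A\sqrt M\le\gamma\tau_T/6$. Hence, up to an event of vanishing probability, $\nu>T$ implies $S_T\le-\gamma\tau_T/4$. Chebyshev's inequality completes the proof. ∎

### A.2 Data with an atom

By Lemma 3,

$$\Theta(x_0+w,x_0)=\Theta(x_0,x_0)+\beta^{\mathsf T}w-N(w)+O(\|w\|^2),$$

where $N$ is a positive combination of Euclidean norms. Such a function is strictly convex along every line that misses the origin. The support of $\mathbb Q$ contains a segment whose line misses $x_0$, so $N(y-x_0)$ is not $\mathbb Q$-almost everywhere a linear function of $y-x_0$. Rescaling its residual after projection onto those linear functions in $L^2(\mathbb Q)$, we obtain a function $\psi$, bounded on the support of $\mathbb Q$, with

$$\int\psi(y)(y-x_0)\,\mathrm d\mathbb Q=0,\qquad\int\psi(y)N(y-x_0)\,\mathrm d\mathbb Q=-1.$$

For $0<r\le1$, define

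$$\Lambda_rf=\int\psi(y)\,\frac{f(x_0+r(y-x_0))-f(x_0)}r\,\mathrm d\mathbb Q(y).$$

We check the conditions of Lemma 1. Put $p_0=\mathbb P\{x_0\}$. By Cauchy–Schwarz and the definition of $\sigma$,

$$|\Lambda_rf|\le\frac Cr\int_0^r\!\!\int\|\nabla f(x_0+s(y-x_0))\|\,\mathrm d\mathbb Q(y)\,\mathrm ds\le C\sqrt{\frac{G(f)}{p_0r}}.$$

This is condition 1, with $A=Cr^{-1/2}$.

By Lemma 3, both kernels are Lipschitz in $x$ on compact sets, with second derivatives $O(\|x-y\|^{-1})$. The measure $\Lambda_r$ annihilates affine functions. Using Taylor's theorem when $\|y-x_0\|\ge2Dr$, and the Lipschitz bound otherwise,

$$|\Theta^{\Lambda_r}(y)|+\|B^{\Lambda_r}(y)\|\le C\min\{1,\ r/\|y-x_0\|\}.\tag{12}$$

This gives condition 4, with $K$ independent of $r$.

As $r\to0$, (12) shows that $\Theta^{\Lambda_r}(y)\to0$ for $y\ne x_0$, while $\Theta^{\Lambda_r}(x_0)\to1$ by the choice of $\psi$. The moment assumption implies $\mathbb Q\{x_0\}=0$. Dominated convergence gives condition 2, with $\gamma=p_0/2$, for all small $r$.

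Finally, a ball of radius $\rho$ contains at most a fraction $2\rho/\|X-Y\|$ of the segment from $X$ to $Y$. Hence $\sigma\{y:\|y-x_0\|\le\rho\}\le C\rho$. Summing (12) over dyadic shells gives $\|B^{\Lambda_r}\|_{L^2(\sigma)}^2\le Cr$. Condition 3 therefore holds for $r=c/M$, with a small constant $c$.

With this choice $A\sqrt M\le CM$, so Lemma 1 proves (10) when $\tau_T\ge CM$. Otherwise (10) is trivial after enlarging $C$. This proves Theorem 2(a). ∎

### A.3 Data with a density

We use three standard facts about pseudodifferential operators (Taylor, 2011, Chapters 7 and 13).

- A regular kernel, in the sense of Appendix D, defines a classical operator of order $-d-1$. Its principal symbol is the Fourier transform of the degree-one term of its expansion at the diagonal.
- An elliptic operator has a properly supported inverse modulo smoothing operators.
- An operator of order zero is locally bounded on $L^a$ for $1<a<\infty$.

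Away from the origin, the Fourier transform of $-\|Ew\|$, for invertible $E$, is a positive multiple of $\|E^{-\mathsf T}\xi\|^{-d-1}$. Thus Lemma 3 shows that $\Theta$ is elliptic of order $-d-1$, and that $B$ has order at most $-d-1$. Let $\mathsf A$ be an inverse of $\Theta$ as above, of order $d+1$.

Choose an open ball $U$ whose closure lies in the given open set, and a compact Lebesgue-null set $Z\subset U$ with $\mathbb Q(Z)>0$. For all small $s$, the density of $(1-s)X+sY$ is uniformly bounded away from zero on $U$. The same is therefore true of $\sigma$. The $L^a$ norm of that density is $O((1-s)^{-d(1-1/a)})$, so $\sigma$ has a density in $L^a$ for some $a>1$.

Take a nonnegative $\chi\in C_c^\infty(U)$ equal to one near $Z$. Take smooth functions $0\le\varphi_j\le1$, equal to one on $Z$, with supports shrinking to $Z$. Then $\varphi_j\to0$ in every Lebesgue space with finite exponent. Let $\Lambda_j$ have density

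$$-\chi\mathsf A\varphi_j+\epsilon_j\chi,$$

where $\epsilon_j$ makes the total mass zero. Since $\int\chi\mathsf A\varphi_j=\int\varphi_j\mathsf A^{\mathsf T}\chi$, we have $\epsilon_j\to0$.

The Poincaré inequality on $U$ gives condition 1 for each $j$, and condition 4 holds by continuity. Next, $\Theta^{\Lambda_j}+\varphi_j$ is a fixed smoothing operator applied to $\varphi_j$, so it tends to zero locally uniformly. It follows that

$$\int\Theta^{\Lambda_j}\,\mathrm d(\mathbb P-\mathbb Q)\to\mathbb Q(Z)>0.$$

Finally, $B^{\Lambda_j}$ is a fixed operator of order zero applied to $\varphi_j$. It tends to zero locally in every Lebesgue space with finite exponent, and hence in $L^2(\sigma)$ by Hölder's inequality.

For each $M$, all four conditions thus hold for some $j$. Lemma 1 proves Theorem 2(b). ∎

## B Proof of the density ratio formula

### B.1 The operator $\mathsf T$

On the sphere, $s_\ell^2=\ell+2$, and all the scalar kernels are smooth functions of $r=\|x-y\|\in[0,2]$, by the proof of Lemma 3. We have $\vartheta_\ell=r/\sqrt{\ell+2}+O(r^2)$ and $\Theta_\ell(y,y)=(\ell+1)(\ell+4)/2$. Substitution in (4) and (5) gives

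$$\Theta=\Theta(y,y)-a_1r+O(r^2),\qquad\Sigma=L+2-\tfrac12r^2+a_3r^3+O(r^4),$$

where

$$a_1=\kappa\sum_{\ell=0}^{L-1}\frac{(\ell+1)(\ell+4)}{2\sqrt{\ell+2}},\qquad a_3=\frac\kappa3\sum_{\ell=0}^{L-1}\frac1{\sqrt{\ell+2}}.$$

Write $\widehat K(i)$ for the eigenvalue of a kernel $K(r)$ on spherical harmonics of degree $i$. The distance kernel $r$ has eigenvalues $\widehat r(i)\sim-C_di^{-d}$, with $C_d>0$; this is a classical consequence of the Funk–Hecke formula (see also Bietti & Bach, 2021). Even powers of $r$ are polynomials in $x^{\mathsf T}y$, and have finitely many nonzero eigenvalues. For odd $j\ge3$, the identity

$$\Delta r^j=j(j+d-3)r^{j-2}-\tfrac j2\big(\tfrac j2+d-2\big)r^j$$

shows that $r^j$ has eigenvalues $O(i^{-d-2})$. The same bound holds for a Taylor remainder of sufficiently high order, by repeated application of $\Delta$. Hence every $K$ smooth in $r$ satisfies

$$\widehat K(i)=K'(0)\,\widehat r(i)+O(i^{-d-2}).$$

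Apply this to $\Theta$ and to $-\Delta\Sigma$, whose linear coefficients are $-a_1$ and $-3da_3$. Since $-\Delta$ has eigenvalue $i(i+d-2)$,

$$\frac{\widehat\Theta(i)}{(L+1)\widehat\Sigma(i)}=c_L\,i(i+d-2)+O(1),\qquad c_L=\frac{a_1}{3d(L+1)a_3}.$$

It remains to check that $\widehat\Sigma(i)>0$ for every $i$. For standard normals $u,u'$ with correlation $\rho$, the Hermite expansion writes $\mathbb E\phi(u)\phi(u')$ as a power series in $\rho$ with nonnegative coefficients. Infinitely many are positive, because $\phi$ is not a polynomial. Starting from the correlation $(1+x^{\mathsf T}y)/2$, recursion (4) makes every Taylor coefficient of $\Sigma$ in $x^{\mathsf T}y$ positive. Each power $(x^{\mathsf T}y)^i$ is positive semidefinite and has a positive eigenvalue in degree $i$.

Thus $\mathsf T$ is well defined, and $\mathsf R=\mathsf T+c_L\Delta$ is bounded on $L^2$.

### B.2 Convergence

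Let $\mathcal H$ be $H^1$ modulo constants, with inner product $\mathbb E_{\mathbb P}[\nabla_{\mathbb S}f^{\mathsf T}\nabla_{\mathbb S}g]$. Since $\mathsf T(p-q)\in H^{-1}$ has mean zero, $f_\infty$ belongs to $\mathcal H$. The operator $\mathsf S=\lambda(L+1)\Sigma\mathcal L$ satisfies

$$\langle\mathsf Sf,g\rangle_{\mathcal H}=\lambda(L+1)\langle\Sigma\mathcal Lf,\mathcal Lg\rangle.$$

It is therefore bounded, self-adjoint, positive and injective on $\mathcal H$.

Let $F_t$ be the infinite-width critic. By (8), (9) and integration by parts, its conditional mean increment is

$$\eta_t[\Theta(p-q)-\mathsf SF_t]=-\eta_t\mathsf S(F_t-f_\infty).$$

The error $e_t=F_t-f_\infty$ thus obeys

$$e_{t+1}=(I-\eta_t\mathsf S)e_t+\eta_t\xi_t,$$

where the $\xi_t$ are martingale differences. The kernels $\Theta$ and $B$ are Lipschitz on the sphere, so $\mathbb E\|\xi_t\|^2\le C(1+\mathbb E\|e_t\|^2)$. Hence $\mathbb E\|e_{t+1}\|^2\le(1+C\eta_t^2)\mathbb E\|e_t\|^2+C\eta_t^2$, and these moments stay bounded.

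Put $\Pi_{s,t}=\prod_{s\le j<t}(I-\eta_j\mathsf S)$. These operators are uniformly bounded. By the spectral theorem, they tend strongly to zero as $t\to\infty$ for each $s$. Dominated convergence now gives

$$\mathbb E\|e_t\|^2=\mathbb E\|\Pi_{0,t}e_0\|^2+\sum_{s<t}\eta_s^2\,\mathbb E\|\Pi_{s+1,t}\xi_s\|^2\to0.$$

To obtain (11), let $g=p-q$. Direct calculation gives $\mathcal L(g/p)=-\Delta g+\operatorname{div}(g\nabla_{\mathbb S}\log p)$. Therefore (11) holds with

$$\mathsf Cg=\mathcal L^{-1}\big[\mathsf Rg-c_L\operatorname{div}(g\nabla_{\mathbb S}\log p)\big].$$

This operator is bounded from $L^2$ to $H^1$, and so is compact on $L^2$. Integrating (11) against $g$ proves the last claim of Theorem 3. ∎

## C Proof of the infinite-width limit

### C.1 Values, for equal widths

Orders of magnitude in this subsection hold in probability. Fix finitely many inputs. Let $D^\ell$ be the diagonal matrix of gates at layer $\ell$. For a coordinate direction $e$ and an output coordinate $i$, define

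$$\dot h^0=e,\qquad\dot z^\ell=W^\ell\dot h^{\ell-1},\qquad\dot h^\ell=m^{-1/2}D^\ell\dot z^\ell,$$

$$\delta^{L+1}=e_i,\qquad g^\ell=(W^{\ell+1})^{\mathsf T}\delta^{\ell+1},\qquad\delta^\ell=m^{-1/2}D^\ell g^\ell.$$

The derivative of the $i$th output with respect to $(W^{\ell+1},b^{\ell+1})$ is $\delta^{\ell+1}\otimes(h^\ell,1)$. The derivative of its slope in direction $e$ is $\delta^{\ell+1}\otimes(\dot h^\ell,0)$.

**Forward pass.** At initialization, given the earlier layers, the coordinates of $(z^{\ell+1},\dot z^{\ell+1})$ at our inputs are i.i.d. Gaussian vectors. Their covariance is the Gram matrix of the vectors $(h^\ell,1)$ and $(\dot h^\ell,0)$. Each preactivation has variance at least one, so the discontinuity of $\phi'$ has probability zero. Induction and the conditional law of large numbers show that this Gram matrix converges to $\Sigma_\ell$ and its first and mixed derivatives. In particular,

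$$\langle h^\ell(x),h^\ell(y)\rangle+1\to\Sigma_\ell(x,y),\qquad\langle h^\ell(x),\dot h^\ell(y)\rangle\to e^{\mathsf T}\nabla_y\Sigma_\ell(x,y).$$

**Backward pass.** Condition on the biases and on all these forward vectors. Let $\Pi_\ell$ project onto the span of the vectors $h^\ell$ and $\dot h^\ell$; its rank is bounded. We may write

$$W^{\ell+1}=W^{\ell+1}\Pi_\ell+\tilde W^{\ell+1}(I-\Pi_\ell),$$

where the $\tilde W$ are independent standard Gaussian matrices, independent of the conditioning. Define $\tilde g$ and $\tilde\delta$ using $\tilde W$ in place of $W$. Then

$$g^\ell-\tilde g^\ell=(W^{\ell+1})^{\mathsf T}(\delta^{\ell+1}-\tilde\delta^{\ell+1})+\Pi_\ell(W^{\ell+1}-\tilde W^{\ell+1})^{\mathsf T}\tilde\delta^{\ell+1}.$$

The last term has norm $O(1)$. For the part involving $\tilde W$, this follows from independence and the bounded rank. For the part involving $W$ with $\ell<L$, the matrix $W^{\ell+1}\Pi_\ell$ is fixed by the conditioning and has Frobenius norm $O(\sqrt m)$. Given the later layers, $\tilde\delta^{\ell+1}$ has independent centered coordinates of variance $O(1/m)$, which gives the bound. For $\ell=L$, the matrix $W^{L+1}\Pi_L$ itself has norm $O(1)$.

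Since $\|W^\ell\|_{\mathrm{op}}=O(\sqrt m)$, backward induction gives $\|g^\ell-\tilde g^\ell\|=O(1)$. The conditional law of large numbers then gives

$$\langle\delta^{\ell+1}(x),\delta^{\ell+1}(y)\rangle\to\prod_{j=\ell+1}^L\dot\Sigma_j(x,y)$$

for equal output coordinates, and zero for different ones. Summing over layers, the inner product of the parameter derivatives of $f(x)$ and $f(y)$ tends to $\Theta(x,y)$. The corresponding product for $f(x)$ and $\nabla f(y)e$ tends to $e^{\mathsf T}B(x,y)$.

**Stability.** With probability tending to one, all initial weight matrices and bias vectors have operator norm at most $C\sqrt m$. On this event, if $\|\theta-\theta_0\|\le R$, induction shows that each $z^\ell(x)$ moves by at most $C_R(1+\|x\|)$ in Euclidean norm. In particular,

$$|f_\theta(x)-f_0(x)|\le C_R(1+\|x\|)\qquad\text{for all }x.\tag{13}$$

At our inputs, $h^\ell$ moves by $O(m^{-1/2})$. For each $\varepsilon>0$, the number of switched gates is at most $\#\{j:|z_j^\ell|\le\varepsilon\}+O(\varepsilon^{-2})$. It is therefore $o(m)$, uniformly over the ball.

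The vectors $\dot z^\ell$ and $\tilde g^\ell$ have conditionally Gaussian coordinates of variance $O(1)$. Hence any $o(m)$ coordinates of $\dot z^\ell$ or $g^\ell$ have norm $o(\sqrt m)$. Forward induction for $\dot h^\ell$, and backward induction for $\delta^\ell$, now show that these vectors move by $o(1)$. Thus $\partial_\theta f$ and $\partial_\theta\nabla f$ at our inputs are constant over the ball, up to $o(1)$ in norm.

Their initial norms converge to finite limits. For bounded coefficients, the first $T$ iterates of (6) therefore stay in a ball of fixed radius, with probability tending to one. Integrating $\partial_\theta f(x)$ along each step and substituting the limiting inner products gives (8). This proves Theorem 1(a). ∎

### C.2 Values and gradients, for sequential limits

Here switching gates cannot be neglected. About $\sqrt m$ gates switch at a given input, and each changes the slope by order $m^{-1/2}$.

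We induct on $L$, for all output dimensions at once. For $L=0$ the network is affine and (8) is exact. For $L\ge1$, put $m=m_L$ and write

$$f=m^{-1/2}\sum_{j=1}^ma_j\phi(z_j)+b,\qquad a_j\in\mathbb R^k,$$

where $z$ is a network with $L-1$ hidden layers and $m$ outputs. Its parameters follow (6), with coefficients $m^{-1/2}\phi'(z_{j,t}(y))\,a_{j,t}^{\mathsf T}(c_{t,y},v_{t,y})$ for output $j$. The outer parameters follow

$$a_{j,t+1}=a_{j,t}+m^{-1/2}\sum_{y\in V_t}\big[c_{t,y}\phi(z_{j,t}(y))+\phi'(z_{j,t}(y))\,v_{t,y}\nabla z_{j,t}(y)\big],\qquad b_{t+1}=b_t+\sum_{y\in V_t}c_{t,y}.$$

Below, $\sum_{s,y}$ runs over $s<t$ and $y\in V_s$. Set $\Gamma_{s,y}(x)=\Theta_{L-1}(x,y)c_{s,y}+v_{s,y}B_{L-1}(x,y)$. Let $\mathcal X$ consist of $V_{<T}$ and the finitely many test points.

**Reduction to independent units.** Fix $m$ and take the inner widths large. Outside an event of probability $1/m$, the induction hypothesis gives two approximations.

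First, by Strassen's coupling theorem, the values and gradients of each $z_{j,0}$ on $\mathcal X$ are within $1/m$ of those of $\zeta_j$. Here the $\zeta_j$ are independent Gaussian processes with covariance $\Sigma_{L-1}$, independent of the outer parameters.

Second, as long as the inner coefficients are bounded by $m$,

$$z_{j,t}(x)=\zeta_j(x)+m^{-1/2}\sum_{s,y}\phi'(z_{j,s}(y))\,a_{j,s}^{\mathsf T}\Gamma_{s,y}(x)+O(1/m)\tag{14}$$

for $x\in\mathcal X$. The corresponding identity for gradients holds when $x\notin V_{<t}$.

Let $\omega_j$ be the Gaussian vector consisting of $a_{j,0}$ and the values and gradients of $\zeta_j$ on $\mathcal X$. Put $\xi_j=1+\|\omega_j\|$. We may assume that $\max_j\xi_j\le m$. Induction on $t$ shows that $a_{j,t}$, and the values and gradients covered by (14), stay within $C\xi_jm^{-1/2}$ of their counterparts in $\omega_j$. It also verifies the bound on the inner coefficients for large $m$. This step uses the assumption that $v_{t,y}=0$ for $y\in V_{<t}$.

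Call unit $j$ *marginal at $x$* if $|\zeta_j(x)|\le C\xi_jm^{-1/2}$, with $C$ large. A unit that is not marginal at $x$ keeps the gate $\phi'(\zeta_j(x))$. For $x\ne y$,

$$\mathbb E[\xi_j^2;\ j\text{ marginal at }x]=O(m^{-1/2}),\qquad\mathbb E[\xi_j^2;\ j\text{ marginal at }x\text{ and }y]=O(m^{-1}).\tag{15}$$

To see this, regress $\omega_j$ on $\zeta_j(x)$, or on the pair $(\zeta_j(x),\zeta_j(y))$, which is nondegenerate by Lemma 3. For large $m$, marginality confines the regressors to an interval or square of side $Cm^{-1/2}(1+\|\omega'\|)$, where $\omega'$ is the independent residual.

Define

$$A_j=\sum_{s,y}\big[c_{s,y}\phi(\zeta_j(y))+\phi'(\zeta_j(y))\,v_{s,y}\nabla\zeta_j(y)\big],\qquad Z_j(x)=\sum_{s,y}\phi'(\zeta_j(y))\,a_{j,0}^{\mathsf T}\Gamma_{s,y}(x).$$

If $j$ is marginal at no point of $V_{<t}$, then, up to errors $O(\xi_j/m)$,

$$a_{j,t}=a_{j,0}+m^{-1/2}A_j,\qquad z_{j,t}(x)=\zeta_j(x)+m^{-1/2}Z_j(x),\tag{16}$$

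and likewise for $\nabla z_{j,t}(x)$ when $x\notin V_{<t}$. We now let $m\to\infty$, and drop the subscripts $j$ and $0$ inside expectations.

**Values.** Each unit changes $f(x)$ by $O(\xi_j^2/m)$. By (15), marginal units contribute a vanishing amount. The law of large numbers and (16) give

$$f_t(x)-f_0(x)\to\sum_{s,y}c_{s,y}+\mathbb E\big[A\phi(\zeta(x))+a\,\phi'(\zeta(x))Z(x)\big].$$

Convergence is uniform over the coefficients, because $A$ and $Z$ are linear in them. Since $\mathbb Eaa^{\mathsf T}=I$, the limit is

$$\sum_{s,y}\big[\Sigma_L(x,y)c_{s,y}+v_{s,y}\nabla_y\Sigma_L(x,y)+\dot\Sigma_L(x,y)\Gamma_{s,y}(x)\big]=F_t(x)-f_0(x).\tag{17}$$

**Gradients.** Let $x\notin V_{<t}$. Write $\nabla f_t(x)-\nabla f_0(x)$ as

$$m^{-1/2}\sum_j\phi'(z_{j,t})\big[a_{j,t}\nabla z_{j,t}^{\mathsf T}-a_{j,0}\nabla z_{j,0}^{\mathsf T}\big]+m^{-1/2}\sum_j\big[\phi'(z_{j,t})-\phi'(z_{j,0})\big]a_{j,0}\nabla z_{j,0}^{\mathsf T}.$$

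The first sum is handled as before. It tends to $\mathbb E[\phi'(\zeta)(A\nabla\zeta^{\mathsf T}+a\nabla Z^{\mathsf T})]$, evaluated at $x$. This is the derivative of (17) with the factor $\dot\Sigma_L$ held fixed.

Only units marginal at $x$ enter the second sum. Those that are also marginal at a point of $V_{<t}$ contribute $O_{\Pr}(m^{-1/2})$, by (15). Replacing $z_{j,0}$ by $\zeta_j$ has the same cost. With $H_j=a_{j,0}\nabla\zeta_j(x)^{\mathsf T}$, equation (16) therefore reduces the sum to

$$\frac{\alpha_+-\alpha_-}{\sqrt m}\sum_jH_j\Big[\mathbf 1\{\zeta_j(x)+m^{-1/2}Z_j(x)>0\}-\mathbf 1\{\zeta_j(x)>0\}\Big],\tag{18}$$

with each $Z_j(x)$ perturbed by $O(\xi_jm^{-1/2})$.

Rounding the coefficients to a sufficiently fine finite net keeps the total perturbation below $\varepsilon\xi_j$. Lemma 2 below, applied to $\|H\|$ and $Z\pm\varepsilon\xi$, bounds its effect by $C\varepsilon+o_{\Pr}(1)$. The continuity hypothesis holds because $\zeta(y)$ is nondegenerate given $\zeta(x)=0$. Applying Lemma 2 to (18) at each point of the net, and then letting $\varepsilon\to0$, we find that the second sum converges uniformly over the coefficients to

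$$(\alpha_+-\alpha_-)\,\pi_x\sum_{s,y}\Gamma_{s,y}(x)\,\mathbb E\big[\phi'(\zeta(y))\nabla\zeta(x)^{\mathsf T}\,\big|\,\zeta(x)=0\big],\tag{19}$$

where $\pi_x$ is the density of $\zeta(x)$ at zero.

To evaluate this, put $\bar\zeta=\zeta/s_{L-1}$ and $\rho=\cos\vartheta_{L-1}(x,y)$. On $\{\zeta(x)=0\}$ we have $\pi_x\nabla\zeta(x)=\nabla\bar\zeta(x)/\sqrt{2\pi}$. The vector $\nabla\bar\zeta(x)$ is independent of $\bar\zeta(x)$, and its covariance with $\bar\zeta(y)$ is $\nabla_x\rho$. The conditional variance of $\bar\zeta(y)$ is $1-\rho^2$. Gaussian integration by parts and (5) now give

$$(\alpha_+-\alpha_-)\,\pi_x\,\mathbb E\big[\phi'(\zeta(y))\nabla\zeta(x)\,\big|\,\zeta(x)=0\big]=\frac{\kappa\nabla_x\rho}{\sqrt{1-\rho^2}}=\nabla_x\dot\Sigma_L(x,y).$$

Thus (19) is exactly the remaining part of the derivative of (17).

Finally, the values and gradients of $f_0$ on $\mathcal X$ differ by $o_{\Pr}(1)$ from those of $m^{-1/2}\sum_ja_{j,0}\phi(\zeta_j)+b_0$. The central limit theorem gives the stated Gaussian limit. This completes the induction and proves Theorem 1(b). ∎

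**Lemma 2.** *Let $\omega$ be a centered Gaussian vector, and let $\zeta$ be a coordinate with positive variance and density $\pi$ at zero. Let $H(\omega)$ have polynomial growth and $Z(\omega)$ linear growth. Suppose that both are continuous at almost every point of the conditional law of $\omega$ given $\zeta=0$. Then, for independent copies,*

$$m^{-1/2}\sum_{j=1}^mH_j\big[\mathbf 1\{\zeta_j+m^{-1/2}Z_j>0\}-\mathbf 1\{\zeta_j>0\}\big]\to\pi\,\mathbb E[HZ\mid\zeta=0]$$

*in probability.*

*Proof.* Write $\omega=\zeta e+\omega'$, with $e$ deterministic and $\omega'$ independent of $\zeta$. In the expectation of the sum, substitute $\zeta=u/\sqrt m$. For large $m$, the bracket vanishes unless $|u|\le C(1+\|\omega'\|)$. Dominated convergence and the identity

$$\int[\mathbf 1\{u+Z>0\}-\mathbf 1\{u>0\}]\,\mathrm du=Z$$

give the limit of the mean. The same substitution shows that each term of the unnormalized sum has second moment $O(m^{-1/2})$. The variance of the normalized sum is therefore $O(m^{-1/2})$. ∎

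## D Regularity of the kernels

Write $x=y+r\upsilon$, with $r\ge0$ and $\|\upsilon\|=1$. Call a function of $(x,y)$ *polar smooth* if it is smooth in $(y,r,\upsilon)$ up to $r=0$. Call a kernel *regular* if it is a smooth function of $y$ plus $r$ times a polar smooth function. On compact sets, a regular kernel is Lipschitz, and its second derivatives are $O(1/r)$.

**Lemma 3.** *For $x\ne y$ we have $0<\vartheta_\ell(x,y)<\pi$. The kernels $\Theta$, $B$ and $\nabla_x\nabla_y\Sigma_\ell$ are regular, and*

$$\Theta(y+w,y)=\Theta(y,y)+\beta(y)^{\mathsf T}w-N_y(w)+O(\|w\|^2),$$

*where $N_y$ is a positive combination of $L$ norms induced by inner products.*

*Proof.* The first claim holds for $\ell=0$, because $(x,1)$ and $(y,1)$ are not proportional. For $\ell\ge1$, equality in the Cauchy–Schwarz inequality for (4) would force $\phi(\zeta(x))=\phi(\zeta(y))$ almost surely. This is impossible for a nondegenerate Gaussian pair. Hence, by (5), all the kernels are smooth off the diagonal.

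We claim that $\Sigma_\ell-(x^{\mathsf T}y+\ell+1)$ is $r^3$ times a polar smooth function. This is clear for $\ell=0$. If it holds for $\ell$, then, with $w=x-y$,

$$1-\cos\vartheta_\ell=\tfrac12\|w\|_{y,\ell}^2+O(r^3),\qquad\|w\|_{y,\ell}^2=\frac{s_\ell(y)^2\|w\|^2-(y^{\mathsf T}w)^2}{s_\ell(y)^4}.$$

This quadratic form is positive definite, since $s_\ell(y)>\|y\|$. Thus $1-\cos\vartheta_\ell$ is $r^2$ times a positive polar smooth function. It follows that $\vartheta_\ell$ is $r$ times a polar smooth function, and that $\vartheta_\ell=\|w\|_{y,\ell}+O(r^2)$. Since $\sin\vartheta-\vartheta\cos\vartheta$ vanishes to third order at zero, (5) proves the claim for $\ell+1$.

Differentiation in $x$ or $y$ lowers the power of $r$ by at most one. Hence $\nabla_y\Sigma_\ell$ and $\nabla_x\nabla_y\Sigma_\ell$ are regular. In particular, the Gaussian processes used above have $C^1$ versions, by Kolmogorov's criterion. Sums and products of regular kernels are regular, so (4) and (7) show that $\Theta$ and $B$ are regular. Expanding (4) to first order gives

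$$N_y(w)=\kappa\sum_{\ell=0}^{L-1}\Theta_\ell(y,y)\,\|w\|_{y,\ell},$$

and every coefficient in this sum is positive. ∎
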